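# Optimal Single-Product Delivery in Planar Environments in Time Subexponential in the Number of Warehouses

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Multiple Warehouse Delivery Problem of Mathew, Smith and Waslander, a vehicle of capacity one serves $n$ delivery points from $m$ warehouses. We ask whether planar geometry reduces the exponential dependence on $m$ when the deliveries are arbitrarily numerous. We show that it does if all warehouses hold the same product and distances come from the Euclidean plane or an undirected planar street network. An optimal route can then be computed in $m^{O(\sqrt m)}$ real arithmetic operations after polynomial preprocessing, even when stocks are limited. In three dimensions, or in the plane with a prescribed warehouse for each item, $m$ warehouses suffice to encode a Hamiltonian cycle problem on $m$ vertices with no planarity restriction. We also show that the kernel sequence algorithm originally proposed for the problem is not exact. For symmetric metrics and unlimited stock, the routes it considers lose a tight worst-case factor of $3/2$.

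**Note to Practitioners**—When items are interchangeable and travel costs are symmetric, some optimal route serves all but fewer than $2m$ customers by simple round trips. A planner should nevertheless allow the vehicle to return to a warehouse it has left. The exact algorithm given here has large constants and has not been implemented.

**Index Terms**—Optimal Path Planning, Multiple Warehouse Delivery, Planar Graphs, Parameterized Algorithms.

## I. INTRODUCTION

A drone that carries one package must reload between consecutive customers. With several warehouses available, it can reload at a different one from the one it left, and so cross a city while making deliveries. Mathew, Smith and Waslander [1] introduced this setting as the Multiple Warehouse Delivery Problem (MWDP). They proposed a reduction to the Traveling Salesman Problem (TSP) and, for few warehouses, a Kernel Sequence Enumeration (KSE) algorithm with run-time $O((nm)^{m+1})$.

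Neither method uses the fact that a city is flat. For the TSP, planarity reduces the exponent to roughly the square root of the number of stops. We ask whether the MWDP admits the square root of the number of *warehouses*.

There are two obstacles. Uncrossing two flights can place two deliveries in succession or split the route, so the usual argument that optimal tours do not cross is unavailable. Also, a separator must divide the customers between its two sides, and their number is not bounded in terms of $m$.

### A. Contributions

First, we solve the single-product MWDP exactly in time $m^{O(\sqrt m)}$ plus a polynomial, in the Euclidean plane and on undirected planar graphs, with arbitrary stock limits (Theorem IV.1). The main structural step shows that some optimal route divides the plane into only $O(m)$ regions, whatever the number of deliveries. A corollary is an $n^{O(\sqrt n)}$ algorithm for the bipartite TSP in the plane.

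Second, we give reductions from Hamiltonicity that obstruct extending the result to three dimensions or to distinct products (Theorem III.1).

Third, we determine the exact worst-case loss from never returning to a warehouse, for symmetric metrics and unlimited stock (Theorem V.2).

### B. Related Work

With unlimited stock, the MWDP is essentially the TSP with connections through $m$ hubs. Barvinok et al. [2] solve that problem in time $n^{O(m)}$ by combining a spanning tree with a transportation problem. The same division underlies algorithms for the many-visits TSP, and our preprocessing adapts the proximity argument of Kowalik et al. [3]. Mannens et al. [4] study connected flows as a generalization of that problem.

The Euclidean TSP on $k$ points in $\mathbb R^d$ can be solved in time $2^{O(k^{1-1/d})}$ [5]. For tours through $k$ terminals of an undirected planar graph with polynomially bounded integer lengths, Klein and Marx [6] obtain $k^{O(\sqrt k)}$ times a polynomial. Marx, Pilipczuk and Pilipczuk [7] extend this to weighted directed planar graphs. In these results $k$ counts every stop, and there is no reloading constraint.

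We borrow two ideas from this line of work. The cactus-like structure of self-crossing tours in [7] suggested Lemma IV.6. Describing separators by a few shortest paths, as in Lemma IV.8, follows the Voronoi method of Marx and Pilipczuk [8]. We know of no earlier exact algorithm with exponent $O(\sqrt m\log m)$ for the MWDP or for its bipartite TSP special case.

*Organization:* Section II states the problem and Section III gives the reductions. Section IV presents the algorithm and proves it correct. Section V treats special cases and KSE.

### C. Definitions and Nomenclature

Arithmetic, comparisons and square roots of real numbers take unit time. For a set $X$ of faces of a connected plane graph, $\partial X$ is the set of edges with a face of $X$ on exactly one side. It determines $X$ up to complement. Sums of edge sets are taken modulo two.

We use three standard facts [9], [10].

- **(F1)** The minimal edge cuts of a connected plane graph are the cycles of its dual.
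- **(F2)** A planar graph on $b$ vertices has treewidth $O(\sqrt b)$.
- **(F3)** In a graph of treewidth $k$ with nonnegative vertex weights, one can remove at most $k+1$ vertices so that each component has at most half the total weight.

## II. THE MULTIPLE WAREHOUSE DELIVERY PROBLEM (MWDP)

Let $V_w$ contain $m\ge2$ warehouses, let $V_d$ contain $n\ge1$ deliveries, and let $w_0$ be the start. Distances $c$ are symmetric and satisfy the triangle inequality. Warehouse $w$ holds $s_w\in\mathbb N\cup\{\infty\}$ items, and $\sum_w s_w\ge n$.

**Problem II.1 (Single-product MWDP).** Find a shortest route
$$(w_0,u_1,d_1,u_2,d_2,\dots,u_n,d_n,w_0)$$
in which $d_1,\dots,d_n$ lists $V_d$, every $u_i$ is a warehouse, and each warehouse $w$ occurs at most $s_w$ times.

With unlimited stock, this is the problem of [1] when costs are symmetric and every warehouse may serve every delivery. An instance is *planar* if $c$ is Euclidean distance in $\mathbb R^2$, or shortest-path distance in a given connected undirected planar graph with nonnegative lengths.

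*Route multigraph:* Put $u_{n+1}=w_0$. Represent $d_i$ by an edge $u_iu_{i+1}$ of cost $c(u_i,d_i)+c(d_i,u_{i+1})$, and add a *start edge* $w_0u_1$ of cost $c(w_0,u_1)$. The resulting multigraph $M$, on $w_0$ and the used warehouses, is connected and has even degrees. Moreover, $\deg w_0=2$ and $\deg w\le2s_w$. Conversely, an Euler tour turns any such multigraph into a route of equal cost.

As in [1], a delivery is *localized* if its edge is a loop, and *transitional* otherwise. A *backbone* is a spanning tree of $M$ together with both edges at $w_0$. It has at most $m+1$ edges, of which at most $m$ are deliveries.

*Legs:* A delivery $d$ with ends $u,v$ has two *legs*, $d\to u$ and $d\to v$. Both are oriented away from $d$, regardless of the direction of travel. There is also a start leg $w_0\to u_1$.

## III. HARDNESS OUTSIDE THE PLANAR SINGLE-PRODUCT CASE

**Theorem III.1.** *Each of the following problems reduces in polynomial time to finding an optimal route with $m$ warehouses, $O(m)$ deliveries and unlimited stock.*

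1. *Hamiltonicity of a cubic graph on $m$ vertices reduces to Problem II.1 in Euclidean $\mathbb R^3$.*
2. *Hamiltonicity of a simple digraph on $m$ vertices with all in- and out-degrees two reduces to the variant in Euclidean $\mathbb R^2$ where each delivery has a prescribed supplier.*

*Proof.* In both cases the vertices become warehouses, and $w_0$ is placed at warehouse 1. Let $r_d$ be the distance from $d$ to its nearest warehouse.

(1) We use the classical neighborliness of the moment curve $\gamma(x)=(x,x^2,x^3)$. Put warehouse $i$ at $\gamma(i)$. For an edge $ij$, set $\sigma=i+j$ and
$$p(x)=(x-i)^2(x-j)^2\big((x+\sigma)^2+2\sigma^2-2ij+1\big).$$
The coefficients of $x^6,x^5,x^4$ are $1,0,1$. Hence $p(x)$ differs by a constant from $\|\gamma(x)-z_{ij}\|^2$ for some rational point $z_{ij}$. The last factor of $p$ is positive, so the warehouses nearest to $z_{ij}$ are exactly $i$ and $j$.

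Place a delivery at every $z_{ij}$ and at every warehouse. A route attains the lower bound $\sum_d2r_d$ exactly when its start leg has length zero and every other leg ends at the location of a nearest warehouse. Such a route exists exactly when the graph has a closed trail through all vertices. In a cubic graph, that trail is a Hamiltonian cycle.

(2) For each vertex $v$, join its two out-neighbors by an auxiliary edge $e_v$. These edges form disjoint cycles. Draw each as a polygon with rational vertices on a circle, with the center in its interior. Draw a cycle of length two as a doubled segment, and place the cycles far apart.

Put a delivery $d_v$, with supplier $v$, at the midpoint of $e_v$. Its nearest warehouses are exactly the out-neighbors of $v$. The lower bound $\sum_v(c(v,d_v)+r_{d_v})$ is therefore attained exactly when the digraph is Hamiltonian. ∎

Thus a $2^{O(m^{1-\varepsilon})}$ dependence on $m$ in either setting would give the same bound for the corresponding Hamiltonicity problem. The ordinary TSP in $\mathbb R^3$, by contrast, takes time $2^{O(k^{2/3})}$ [5].

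## IV. SOLUTION APPROACH FOR THE PLANAR MWDP

**Theorem IV.1.** *Every planar instance of Problem II.1 can be solved deterministically in time $m^{O(\sqrt m)}$ plus a polynomial in the input size.*

The algorithm consists of three transformations. We describe them first and then prove their correctness.

### A. Reduction to a Shortest Path Problem

*1) Transformation $T_1$: Removing deliveries.* By minimum-cost flow, compute an assignment $h:V_d\to V_w$ minimizing $\sum_dc(d,h(d))$ subject to $|h^{-1}(w)|\le s_w$. Call $h(d)$ the *home* of $d$, and set $L=3m^4$.

For every $w\in V_w$ and $u,v\in V_w\cup\{w_0\}$, mark the $L+1$ deliveries with home $w$ that have the smallest values of
$$c(u,d)+c(d,v)-2c(d,w). \tag{1}$$
If fewer deliveries have home $w$, mark them all. Delete each unmarked delivery and reduce the stock of its home by one. This leaves $O(m^7)$ deliveries.

*2) Transformation $T_2$: Shrinking the environment.* There are now $k=O(m^7)$ relevant points. We build a plane graph on $O(k^4)$ vertices that preserves their distances. In the Euclidean case, draw all segments between them and subdivide at the intersections. In the graph case, use the result of [11]: a graph with $k$ terminals has a minor on $O(k^4)$ vertices, computable in polynomial time, whose edge lengths preserve all terminal distances.

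Give $w_0$, each warehouse and each delivery its own vertex, using pendant edges of length zero. Discard redundant parallel edges, and triangulate with edges too long to lie on a shortest path. Call the result $G$. It has $N=m^{O(1)}$ vertices.

Add $\epsilon^j$ to the length of the $j$th edge, where $\epsilon$ is infinitesimal. This is implemented by lexicographic comparison. All lengths are now positive and different edge multisets have different lengths, so shortest paths are unique. An optimal route for the perturbed distances is optimal for the original ones. When working in $G$, we use $c$, $n$ and $s_w$ for this reduced, perturbed instance.

*3) Transformation $T_3$: The state graph.* Call the deliveries and warehouses *sites*, and assign each site to one incident face of $G$. Let $t=\lceil C\sqrt m\rceil$, for an absolute constant $C$ fixed in Lemma IV.9.

A set $X$ of faces is *short* if $\partial X$ is a sum of at most $t$ edges and shortest paths. A set of sites is *admissible* if it consists of the sites assigned to a short set, plus at most three others.

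A *state* consists of:

- an admissible set $Y$ of served sites;
- at most $t$ vertices of $G$, called *ports*, including $w_0$;
- an integer *load* in $[-2n-1,2n+1]$ at each port;
- a partition of the ports into classes.

The following moves are allowed whenever their result is a state. Some moves create arcs, and each arc $x\to y$ costs $c(x,y)$.

1. **Open** a new port, with load zero and a class of its own.
2. **Serve a delivery** $d\notin Y$ at port $v$. Create two arcs $d\to v$, raise the load of $v$ by two, and add $d$ to $Y$.
3. **Serve a warehouse** $w\notin Y$ at port $v$. Choose an integer $0\le a\le\min(s_w,n)$, create $2a$ arcs $v\to w$, lower the load of $v$ by $2a$, and add $w$ to $Y$.
4. **Send** from port $u$ to port $v$. Create an arc $u\to v$, transfer one unit of load, and merge the two classes.
5. **Close** a port other than $w_0$, provided its load is zero and its class contains another port.

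In both the initial and final states, $w_0$ is the only port and has load zero. Initially $Y$ is empty, and finally it contains all sites. The algorithm finds a shortest path between these two states. It converts the created arcs into a route by Lemma IV.4, and restores the deleted deliveries by Lemma IV.3.

*Run-time:* $T_1$ and $T_2$ take polynomial time. The short sets can be listed by trying all $N^{O(t)}$ sums and two-coloring the faces. There are $N^{O(t)}$ states, each with polynomially many moves. The remaining work therefore takes time $N^{O(t)}=m^{O(\sqrt m)}$.

### B. Correctness of Transformation $T_1$

Call a delivery *displaced* if its edge in $M$ is not a loop at its home.

**Lemma IV.2.** *Any route can be changed in polynomial time, without increasing its cost, into one with at most $L$ displaced deliveries.*

*Proof.* Fix a backbone. For every leg $d\to u$ of a delivery outside it with $u\ne h(d)$, draw an arc $u\to h(d)$. Let $b(w)$ be the net outflow of these arcs at $w$. Only backbone edges have been ignored, so
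$$\big|\deg w-2|h^{-1}(w)|-b(w)\big|\le2m. \tag{2}$$
Standard flow decomposition expresses the arcs as at most $m^2$ simple paths and cycles with integer multiplicities. A path from $u$ to $v$ has multiplicity at most $\min(b(u),-b(v))$.

Suppose some path or cycle has multiplicity greater than $2m$. For each of its arcs, choose two corresponding legs from different deliveries and redirect them to their home. Distinct arcs have distinct heads, so no delivery has both legs redirected. Every changed edge thus keeps an end on the backbone, and $M$ stays connected.

For a cycle, no degree changes. For a path from $u$ to $v$, the degree of $u$ falls by two and that of $v$ rises by two. By (2), before the change,
$$2|h^{-1}(u)|<\deg u\le2s_u,\qquad \deg v<2|h^{-1}(v)|\le2s_v.$$
Since $\deg v$ is even, the new route respects the stocks.

To compare costs, split the chosen deliveries into two groups, each with one delivery per arc. In $h$, reassign each delivery of one group to the tail of its arc. This is feasible, because only $u$ can gain a delivery and it has spare stock. By optimality of $h$, the group is in total no closer to the tails than to its homes. This holds for both groups, so the route is no more expensive.

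Each such step reduces the number of legs that do not end at home. Repeating with a new backbone, we stop within $2n$ steps. At that point there are at most $m^2\cdot m\cdot2m$ arcs, and hence at most $2m^4+m\le L$ displaced deliveries. ∎

**Lemma IV.3.** *An optimal route for the instance produced by $T_1$ yields an optimal route for the original instance in polynomial time.*

*Proof.* Let $\Delta$ be the sum of $2c(d,h(d))$ over the unmarked deliveries. Take an optimal original route with at most $L$ displaced deliveries.

Suppose an unmarked delivery $d$ is displaced, with ends $u,v$. Among the $L+1$ deliveries marked for $(h(d),u,v)$, one is not displaced. Exchange its label with that of $d$ in $M$. By (1), this does not increase the cost, and the number of displaced deliveries is unchanged. After repeating this, all unmarked deliveries are loops at home. Deleting them shows that the reduced optimum is at most $\mathrm{OPT}-\Delta$.

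Conversely, the restriction of $h$ is an optimal assignment for the reduced instance. Apply Lemma IV.2 to an optimal reduced route. The home of any deleted delivery has more than $L$ marked deliveries, so the route visits it. We can therefore insert all deleted deliveries as loops, at cost $\Delta$ and within the original stocks. ∎

### C. Structure of an Optimal Route

From here on we work in $G$. A *supply flow* is a multiset of arcs between vertices such that:

- each delivery has net outflow two;
- each warehouse $w$ has an even net inflow between $0$ and $2s_w$;
- every other vertex has net flow zero;
- $w_0$ and all deliveries lie in one component when directions are ignored.

**Lemma IV.4.** *A supply flow can be converted, in time polynomial in its size, into a route of no greater cost.*

*Proof.* Discard all components except that of $w_0$. Decompose the arcs into directed cycles and $2n$ trails, two from each delivery, that end at warehouses. By connectivity, the cycles can be spliced into the trails one at a time.

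Form a bipartite multigraph $B$ with one edge joining the ends of each trail. Its degrees are even, so it has no bridges. If $B$ is disconnected, two trails from different components of $B$ share a vertex. Exchanging their remainders after that vertex merges the two components and preserves cost and degrees. We may therefore assume that $B$ is connected.

Some trail, say from $d$ to $w$, contains $w_0$. Take an Euler tour of $B$ that starts at $w$ and ends with this edge $dw$. It alternates between warehouses and deliveries and respects the stocks. Cutting the last trail at $w_0$ and applying the triangle inequality gives the route. ∎

**Lemma IV.5.** *Some optimal route has at most $2m-1$ transitional deliveries.*

*Proof.* Choose an optimal route with the fewest transitional deliveries. If at least $m$ of them lie outside a backbone, they contain a cycle. Orient this cycle. Replace every edge of it by a loop at its tail, or else every edge by a loop at its head. Both replacements preserve degrees and connectivity, and their average cost equals the original cost. One of them contradicts our choice. ∎

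Fix such a route and draw every leg as a shortest path. Let $K$ be the union of the legs, and let $Q$ be the closed walk that the vehicle traces in $K$.

Call the start leg and the legs of transitional deliveries *special*, and the other legs *localized*. There are $q<4m$ special legs. Their endpoints form a set $Z$ of at most $3m$ vertices, which includes $w_0$ and every used warehouse. In particular, every leg ends in $Z$.

**Lemma IV.6.** *The plane graph $K$ has at most $32m$ faces.*

*Proof.* Assume that $K$ has at least two faces. Call an edge *thin* if $Q$ traverses it exactly once. The two legs of a localized delivery coincide, so every thin edge lies on a special leg.

*Step 1: Every face borders a cut of two thin edges.* The directed edges of the legs form a minimum-cost supply flow, by Lemma IV.4. Fix a face $f$, and orient the nonempty set $\partial\{f\}$ with $f$ on its left. This is a circulation.

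For each edge of $\partial\{f\}$, choose a direction in which it carries flow. Change that flow by $+1$ if the direction agrees with the circulation, and by $-1$ otherwise. Both this modification and its negative preserve net flows and nonnegativity. Their cost changes are opposite, and are nonzero because of the perturbation.

The cheaper modification must therefore disconnect two points of $V_d\cup\{w_0\}$. The edges that lose all their flow are thin edges of $\partial\{f\}$. By (F1), a minimal subset of them separating the two points is a dual cycle. Every edge of that cycle joins $f$ to another face, so the cycle has length two.

Thus $f$ shares two thin edges with some face $g$, and deleting them splits $Q$ into two vertex-disjoint subwalks. Both subwalks meet $V_d\cup\{w_0\}$. The two edges lie on different legs, since otherwise one subwalk would contain the endpoints of all legs.

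Keep one such cut for every unordered pair $\{f,g\}$ that arises. The kept cuts are edge-disjoint, and the number of faces is at most twice the number of kept cuts.

*Step 2: Kept cuts do not interleave.* Two kept cuts split $Q$ into four subwalks. Consider a subwalk bounded by one edge from each cut. It must meet one of the other three. Otherwise its bounding edges would form a cut of $K$. Neither is a bridge, so by (F1) they would border the same pair of faces, a contradiction.

If the two cuts alternated around $Q$, the four subwalks would be pairwise vertex-disjoint. Hence they do not alternate. Each of the two subwalks bounded by a single cut is then disjoint from the other three. It follows that the two subwalks lying between the cuts meet each other.

*Step 3: Counting.* Place the $q$ special legs on a circle in the order of $Q$, and draw each kept cut as a chord between its two legs. By Step 2 the chords do not cross, so they join at most $2q$ different pairs of legs.

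Suppose three kept cuts join the same legs $\ell,\ell'$, and let their edges on $\ell$ be $e_1,e_2,e_3$ in order. By Step 2, $\ell'$ meets $\ell$ between $e_1$ and $e_2$, and again between $e_2$ and $e_3$. Shortest paths are unique, so $\ell'$ contains $e_2$. This is impossible because $e_2$ is thin.

There are consequently at most $4q$ kept cuts and at most $8q\le32m$ faces. ∎

**Lemma IV.7.** *There are a set $R$ of $O(m)$ vertices with $Z\subseteq R\subseteq V(K)$, and a spanning forest $F$ of $G$ with exactly one root from $R$ in each tree, such that:*

1. *the path in $F$ from any vertex to its root consists of at most three shortest paths;*
2. *both legs of each delivery begin with its path to its root;*
3. *if $u,v$ are consecutive vertices of $R$ on a leg, then an edge of $G$ joins their trees.*

*Proof.* Repeatedly delete from $K$ the vertices of degree one outside $Z$. Call the remainder the *core*. The deleted vertices form trees hanging from it. A leg is a simple path ending in $Z$, so once it reaches the core it stays there.

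The core has at most $3m$ leaves. By Lemma IV.6 and Euler's formula, its vertices of degree at least three have total degree $O(m)$. Put these vertices and $Z$ into $R$. They divide the core into $O(m)$ *chains*, whose inner vertices have degree two. A leg that uses an edge of a chain continues to the end of that chain. A special leg that does so contains the whole chain.

No two localized legs traverse an edge in opposite directions. Otherwise, exchanging the warehouses of their deliveries would shorten the route.

For each chain $v_0,\dots,v_r$, let $i$ be the largest index such that a localized leg uses $v_i\to v_{i-1}$, with $i=0$ if there is none. Add $v_i$ to $R$ and split the chain there. Localized legs use the first part only toward $v_0$, and the second only toward $v_r$. Hence every chain can now be oriented to agree with all its localized legs. Any leg that uses the first edge of a chain contains the whole chain, so each chain is a shortest path.

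Let $F$ consist of the hanging trees, every chain without its first edge, and a shortest-path forest joining the vertices outside $K$ to $V(K)$.

A path to a root first reaches $K$, then follows a hanging tree, and then follows a chain. Each part is a shortest path, the second because it is part of a leg. This proves (1). A transitional delivery is its own root, while a localized leg follows its hanging tree and then the orientation of its chain. This proves (2). For (3), the leg traverses a chain between $u$ and $v$, and the first edge of that chain joins their trees. ∎

**Lemma IV.8.** *There are a number $\tau=O(\sqrt m)$ and an ordering $f_1,f_2,\dots$ of the faces of $G$ with the following property. For every prefix $X$, the set $\partial X$ is a sum of at most $7\tau$ edges and shortest paths, and it touches at most $2\tau$ trees of $F$.*

*Proof.* Let $H$ be the dual of $G$ with the edges dual to $F$ removed. It is planar and has maximum degree at most three. It is connected by (F1), because $F$ is acyclic. It has $2N-4$ vertices and $2N-6+|R|$ edges.

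After leaves are repeatedly removed from $H$, at most $2|R|$ vertices of degree three remain. Call these *branch vertices*. A subgraph of $H$ containing $b$ branch vertices has treewidth $O(1+\sqrt b)$. To see this, remove leaves, suppress vertices of degree two, and apply (F2).

Order $H$ recursively. In the current subgraph, apply (F3) twice to find a separator of size $O(1+\sqrt b)$ whose removal leaves components with at most half the vertices and at most half the branch vertices. List the separator first, followed by the recursively ordered components.

An edge that crosses a given gap in this order has an endpoint in the separator of a recursive call spanning the gap. There is at most one such call at each depth. The number of crossing edges is therefore at most
$$\sum_{j=0}^{O(\log N)}O\Big(1+\sqrt{|R|/2^j}\Big)=O(\log N+\sqrt m)=O(\sqrt m).$$
Call this bound $\tau$. Then $|\partial X\setminus F|\le\tau$ for every prefix $X$.

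Let $P_v$ be the path in $F$ from $v$ to its root. We claim that
$$\partial X=\sum_{uv\in\partial X\setminus F}\big(P_u+\{uv\}+P_v\big). \tag{3}$$
The sum of the two sides is contained in $F$ and has even degree at every non-root. A nonempty subforest has two leaves in the same tree, and at most one of them is a root. Hence the sum is empty, which proves (3). Both assertions now follow from (3) and Lemma IV.7(1). ∎

### D. Correctness of Transformation $T_3$

**Lemma IV.9.** *Every path from the initial to the final state creates a supply flow. For a sufficiently large absolute constant $C$, some such path has the cost of an optimal route.*

*Proof.* Each site is served once, and each port ends with load zero. This gives the required net flows, even if a vertex is opened several times. Throughout the path, ports in the same class are connected by the created arcs, and every served delivery is connected to an open port. At the end, the only port is $w_0$. This proves the first assertion.

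For the second, use the order of Lemma IV.8. For $v\in R$, let $I_v$ be the smallest interval containing the indices of all faces that touch its tree. Keep $v$ open during the steps in $I_v$, and keep $w_0$ open throughout. In step $i$, first open the ports that are due, and then make the following moves.

- Serve each delivery assigned to $f_i$ at its root.
- Serve each used warehouse $w$ assigned to $f_i$ at itself, with $2a=\deg w$. Serve unused warehouses assigned to $f_i$ at $w_0$, with $a=0$.
- Make the sends scheduled for step $i$. There is one send for each part of a leg between consecutive vertices $u,v$ of $R$. It is scheduled at a face beside the edge given by Lemma IV.7(3), when both ports are open.

Finally, close the ports whose intervals end at $i$.

By Lemma IV.7(2), these moves reproduce the legs piece by piece, so their cost is that of the route. Each of the $2n+1$ legs adds at most one unit to a given port and removes at most one. Loads therefore stay in range, and each is zero once all moves at its port have been made.

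The sends connect all of $R$. Indeed, deleting from $Q$ the round trips between deliveries and their roots leaves a closed walk through $R$. Consequently, a port about to be closed shares its class with another open port. Otherwise its component could never be joined to $w_0$.

During step $i$, the served sites are those assigned to $f_1,\dots,f_{i-1}$, plus at most three more. This set is admissible if $t\ge7\tau$.

At most three trees touch $f_i$. The tree of any other root $v$ with $i\in I_v$ touches faces both inside and outside $X=\{f_1,\dots,f_i\}$. Being connected, it touches $\partial X$. So at most $2\tau+4$ ports are open, counting $w_0$. It suffices to choose $C$ so that $t\ge7\tau+4$. ∎

Lemmas IV.4 and IV.9 show that the algorithm finds an optimal route for the reduced instance. Lemma IV.3 extends it to the original instance. Together with the run-time bound, this proves Theorem IV.1. ∎

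## V. SPECIAL CASES

### A. The Bipartite TSP

**Corollary V.1.** *A shortest tour alternating between $n$ red and $n$ blue points, in the Euclidean plane or an undirected planar graph, can be found in time $n^{O(\sqrt n)}$ plus a polynomial in the input size.*

*Proof.* Make each red point a warehouse with one item and each blue point a delivery. Put $w_0$ at a red point. Every alternating tour gives a route of equal cost, and every route shortcuts to an alternating tour. ∎

Placing a red and a blue point at each terminal recovers the $k^{O(\sqrt k)}$ dependence of [6], [7] for undirected planar graphs. Improving the dependence on $m$ in Theorem IV.1 would therefore improve that bound too.

### B. Kernel Sequence Enumeration (KSE)

Call a route *non-returning* if the occurrences of each warehouse among $u_1,\dots,u_n$ are consecutive. KSE considers only these routes, on the grounds that an optimal route has this form [1, Sec. V-B]. That claim fails even on a line.

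**Theorem V.2.** *For Problem II.1 with unlimited stock, some non-returning route costs at most $\frac32\mathrm{OPT}$. The constant cannot be lowered, even on a line.*

*Proof.* In an optimal route, let $d(u)$ be the last delivery supplied by the used warehouse $u$. The edge $d(u)$ leads either to $w_0$ or to a warehouse whose last departure is later. These edges therefore form a spanning tree $T$ of $M$ directed toward $w_0$, the classical last-exit tree of an Euler tour.

Any ordering of the used warehouses gives a partial route $(w_0,u,d(u),u',d(u'),\dots,w_0)$. Insert every other delivery as a round trip from the nearer of its two ends in $M$. The result is non-returning, and the insertions cost at most $\mathrm{OPT}-c(T)$.

If the warehouses are ordered by last departure, the partial route is a shortcut of the optimal route and costs at most $\mathrm{OPT}$. If they are taken in a postorder of $T$, it is a shortcut of the doubled tree and costs at most $2c(T)$. The two completed routes together cost at most
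$$\big(2\,\mathrm{OPT}-c(T)\big)+\big(\mathrm{OPT}+c(T)\big)=3\,\mathrm{OPT}.$$

For tightness, put warehouses at $0,2,\dots,2k$ and let $w_0=0$. Put two deliveries at each of $1,3,\dots,2k-1$, and one at $2k$. Traveling out and back is optimal and costs $4k$.

A non-returning route has at most $k+1$ transitional deliveries. At least $k-1$ deliveries at odd positions are therefore round trips, each costing at least two. Removing these trips leaves a closed walk through $0$ and $2k$. The route thus costs at least $6k-2$, and $(6k-2)/4k$ tends to $3/2$. ∎

With $k=2$, three warehouses and five deliveries already give an optimum of 8, while every non-returning route costs at least 10.

## VI. CONCLUSIONS

Single-product delivery in the plane or on a two-way planar street network can be planned exactly in time $m^{O(\sqrt m)}$ plus a polynomial, for any number of customers and any stock limits. The reason is that some optimal route, although it may cross itself, encloses only $O(m)$ regions. Our proofs use both the symmetry of travel costs and the unit capacity of the vehicle. They leave open the cases of one-way streets and larger capacities, and whether $2^{O(\sqrt m)}$ is attainable in the Euclidean plane.

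## REFERENCES

[1] N. Mathew, S. L. Smith, and S. L. Waslander, "Planning paths for package delivery in heterogeneous multirobot teams," *IEEE Trans. Autom. Sci. Eng.*, 2015.

[2] A. Barvinok, S. P. Fekete, D. S. Johnson, A. Tamir, G. J. Woeginger, and R. Woodroofe, "The geometric maximum traveling salesman problem," *J. ACM*, 2003.

[3] Ł. Kowalik, S. Li, W. Nadara, M. Smulewicz, and M. Wahlström, "Many visits TSP revisited," arXiv:2005.02329, 2020.

[4] I. Mannens, J. Nederlof, C. Swennenhuis, and K. Szilágyi, "On the parameterized complexity of the connected flow and many visits TSP problem," *WG*, 2021.

[5] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, and S. Kolay, "An ETH-tight exact algorithm for Euclidean TSP," *FOCS*, 2018.

[6] P. N. Klein and D. Marx, "A subexponential parameterized algorithm for Subset TSP on planar graphs," *SODA*, 2014.

[7] D. Marx, M. Pilipczuk, and M. Pilipczuk, "On subexponential parameterized algorithms for Steiner tree and directed Subset TSP on planar graphs," *FOCS*, 2018.

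[8] D. Marx and M. Pilipczuk, "Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams," *ESA*, 2015.

[9] R. Diestel, *Graph Theory*, 5th ed., Springer, 2017.

[10] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015, ch. 7.

[11] R. Krauthgamer, H. L. Nguyễn, and T. Zondiner, "Preserving terminal distances using minors," *SIAM J. Discrete Math.*, 2014.
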